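# Scaling and Averaging: A Short Proof of the Overlay Bound for Survivable Network Design with Edge Duplication

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlay heuristic builds a survivable network one connectivity level at a time. For problems with nonnegative costs, edge duplication, and lowest connectivity level one, Balakrishnan, Magnanti and Mirchandani bounded its cost relative to the linear programming relaxation of their connectivity-dividing formulation. Their theorem assumes that each stage has a performance guarantee relative to its own cutset relaxation. This paper gives a short direct proof under the same assumptions. From any feasible point of the relaxation we write down a feasible point for every stage, and the bound follows by taking one weighted average. The argument treats all values of the dividing parameter at once and needs no comparison between formulations. It also strictly improves the second case of the original bound when there are three or more positive connectivity levels.

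## 1. Introduction

A communication network must usually keep some sites connected after several link failures, while other sites need only a single route. The *survivable network design (SND)* problem models this situation. We are given a connected graph $G=(N,E)$, edge costs $c\ge 0$, and symmetric nonnegative integer requirements $r_{ij}$. We seek a cheapest design containing $r_{ij}$ edge-disjoint paths between each pair of nodes $i$ and $j$. With *edge duplication*, the design may contain several copies of an edge, and it pays for each copy. When the lowest positive requirement is one, the problem is called the *multi-connected network with branches (MNB)* problem. The pairs with positive requirements may form one component (the *unitary* case) or several.

Goemans and Bertsimas [1993] studied heuristics that meet the requirements level by level using trees and matchings. They bounded these heuristics relative to the cutset relaxation and, when the lowest level is one, obtained a better bound relative to the integer optimum. Balakrishnan, Magnanti and Mirchandani [1994], henceforth BMM, showed that the better bound also holds relative to a stronger linear program. Their main result, Theorem 11, proves this for a general *overlay heuristic* with arbitrary stage guarantees. They returned to these models in a later article (Balakrishnan, Magnanti and Mirchandani [2004]). We have not had access to that text, and our comparisons refer to the 1994 paper. Jain [2001] has since given a 2-approximation for SND by iterative rounding, but that result does not bound the overlay heuristic.

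BMM's proof compares the optimal values of several linear programs. A change of variables, verified in both directions, reduces the dividing parameter to two (their Proposition 9). The resulting program is compared with the cutset relaxation (their Proposition 10). It is also decomposed into two subprograms, each of which is relaxed further. These lower bounds are then combined, with two cases.

Our proof works with a single feasible point and bounds all stages in terms of its cost and one other number. It does not need the equivalence of formulations, the comparison with the cutset relaxation, the decomposition, or the cases. It uses none of BMM's results.

The models are BMM's, and two ingredients of the proof have earlier sources. The idea of charging the first stage only half the cost of the multi-connected part appears in BMM's secondary-completion model and their inequality (4.3). We understand it to underlie the integer bound of Goemans and Bertsimas as well. The vector $x+\alpha y$ used below is one of the substitutions in BMM's Proposition 9. Our contribution is the direct argument and the sharper constant that it gives.

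Section 2 states the relaxation. Section 3 proves the bound and derives BMM's theorem and its corollaries. Appendix A, which the main proof does not use, gives a short proof of their other theorem, the validity of the connectivity-splitting formulation.

**Notation:**

Let $0=\rho_0<\rho_1=1<\rho_2<\dots<\rho_K$, with $K\ge2$, be integer levels that include every value $r_{ij}$, and let $\eta_k=\rho_k-\rho_{k-1}$. A *terminal* is a node with some positive requirement. A *cutset* $D$ is the set of edges between a nonempty proper subset of $N$ and its complement. Its *crossing requirement* is the largest $r_{ij}$ over the pairs that it separates, and $\sigma_q$ is the family of cutsets with crossing requirement $q$. For a vector $x$ indexed by the edges, $x(D)=\sum_{e\in D}x_e$ and $cx=\sum_{e\in E}c_ex_e$. By Menger's theorem, a nonnegative integer vector $u$ is a feasible design exactly when $u(D)\ge q$ for all $q$ and all $D\in\sigma_q$.

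## 2. Modeling MNB problems

The connectivity-dividing formulation splits each crossing requirement $q\ge2$ between two vectors $x$ and $y$ in a fixed proportion. Fix $\phi\in[0,\frac12]$ and let

$$\alpha=\frac{1-2\phi}{2(1-\phi)}=1-\frac{1}{2(1-\phi)}\ \ge 0 .$$

With edge duplication, its linear programming relaxation is the following.

**Problem [DIV]:**

$$Z^{LP}_{DIV}=\min\ c(x+y)$$

subject to $x,y\ge0$ and

$$x(D)+\alpha\,y(D)\ge 1\qquad\text{for all } D\in\sigma_1, \tag{2.1}$$

$$x(D)\ge q\phi,\qquad y(D)\ge q(1-\phi)\qquad\text{for all } D\in\sigma_q,\ q\ge2. \tag{2.2}$$

BMM's model [DIV($\delta$)], for $\delta\ge2$, corresponds to $\phi=1/\delta$. Their model also has variables $z\ge x+y$, which may be set to $x+y$ in the relaxation because $c\ge0$. It has linking constraints $(1-\phi)x\ge\phi y$ as well. Our bound holds at every point satisfying (2.1) and (2.2), so it holds with or without the linking constraints. The value $\phi=0$ gives the relaxation of their secondary-completion model, with $x$ as the branch variables.

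## 3. Worst-case Analysis of the Overlay Heuristic

### 3.1 Preliminaries

**Overlay heuristic for MNB problems with edge duplication:**

*Step 1:* For $k=1,\dots,K$, find a design $H_k$ containing $\eta_k$ edge-disjoint paths between every pair with $r_{ij}\ge\rho_k$.

*Step 2:* Return the union of $H_1,\dots,H_K$, adding edge multiplicities.

The result is feasible, since a cutset with crossing requirement $\rho_j$ receives at least $\eta_1+\dots+\eta_j=\rho_j$ edges. BMM describe stage $k$ by its terminal nodes. We have named the pairs so that the nonunitary case is unambiguous.

The cutset relaxation of stage $k$ has the value

$$L_k=\min\{\,cp:\ p\ge0,\ \ p(D)\ge\eta_k\ \text{ for all } D\in\sigma_q \text{ with } q\ge\rho_k\,\}.$$

As in BMM, we assume that $H_k$ costs at most $\theta_kL_k$, for given positive numbers $\theta_k$. Let $Z^{Ovl}$ be the total cost of the heuristic solution, and put

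$$A=\sum_{k=2}^K\theta_k\frac{\eta_k}{\rho_k}.$$

### 3.2 Bounding by averaging

**Theorem 1:**

*Consider an MNB problem, unitary or not, with nonnegative costs and edge duplication. Suppose stage $k$ of the overlay heuristic costs at most $\theta_kL_k$ for each $k$. Then, for every $\phi\in[0,\frac12]$ and every feasible point $(x,y)$ of [DIV],*

$$Z^{Ovl}\le\max\Big\{\theta_1,\ \frac{\theta_1}{2}+A\Big\}\;c(x+y).$$

**Proof:**

Let $u=x+y$, $\ w=y/(1-\phi)$, and $m=\min\{cu,cw\}$.

By (2.2), both $u$ and $w$ put at least $q$ on every cutset in $\sigma_q$ with $q\ge2$. The cheaper of the two, scaled by $\eta_k/\rho_k$, is therefore feasible for the relaxation of stage $k\ge2$. Hence $L_k\le(\eta_k/\rho_k)\,m$.

The nonnegative vector $x+\alpha y=u-w/2$ is feasible for the relaxation of stage 1. It puts at least $1$ on each cutset in $\sigma_1$ by (2.1), and at least $q\phi+\alpha q(1-\phi)=q/2\ge1$ on each cutset in $\sigma_q$ with $q\ge2$ by (2.2). Hence $L_1\le cu-cw/2\le cu-m/2$.

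Adding the stages gives

$$Z^{Ovl}\le\theta_1\Big(cu-\frac m2\Big)+Am=\theta_1\,(cu-m)+\Big(\frac{\theta_1}{2}+A\Big)m .$$

The weights $cu-m$ and $m$ are nonnegative and sum to $cu$, which proves the bound. ♦

**Corollary 2 (Theorem 11 of BMM):**

*Under the assumptions of Theorem 1, for every dividing parameter $\delta=1/\phi\ge2$,*

$$Z^{Ovl}\le\Big(\frac{\theta_1}{2}+\sum_{k=2}^K\theta_k\frac{\eta_k}{\rho_k}\Big)Z^{LP}_{DIV}\qquad\text{if }\ \theta_2\frac{\eta_2}{\rho_2}\ge\frac{\theta_1}{2},$$

$$Z^{Ovl}\le\Big(\theta_1+\sum_{k=3}^K\theta_k\frac{\eta_k}{\rho_k}\Big)Z^{LP}_{DIV}\qquad\text{otherwise.}$$

**Proof:**

Take $(x,y)$ optimal in Theorem 1. In the first case $A\ge\theta_1/2$, so the maximum equals $\theta_1/2+A$. In the second case, both entries of the maximum are at most the stated factor. ♦

**Observations:**

(i) The proof has a simple reading. Regard $m$ as the cost of the multi-connected part of the fractional design, and $cu-m$ as the cost of its branches. Only stage 1 is charged to the branches, at rate $\theta_1$. The multi-connected part pays for stage 1 at half that rate, and for the later stages at rate $A$. The overall ratio is at most an average of the two rates $\theta_1$ and $\theta_1/2+A$.

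(ii) In the second case of Corollary 2, the factor in Theorem 1 is strictly smaller whenever $K\ge3$, because both entries of the maximum are then strictly smaller. For example, with levels $1,2,3$ and $(\theta_1,\theta_2,\theta_3)=(2,1,1)$, the factor falls from $7/3$ to $2$.

### 3.3 Bounds for forest-based and tree-based heuristics

To obtain numerical bounds, we insert known stage guarantees. They play no part in Theorem 1 or Corollary 2. Let $t$ be the number of terminals.

The algorithm of Goemans and Williamson [1995], which builds on Agrawal, Klein and Ravi [1995], finds a forest joining any given pairs on at most $t$ terminals. Its cost is at most $2-2/t$ times the value of the cutset relaxation for those pairs. The *forest+forest* heuristic takes $\eta_k$ copies of this forest as $H_k$.

**Corollary 3:**

*For MNB problems with nonnegative costs and edge duplication, the forest+forest heuristic costs at most*

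$$\Big(1-\frac1t\Big)\Big(1+2\sum_{k=2}^K\frac{\eta_k}{\rho_k}\Big)Z^{LP}_{DIV}.$$

**Proof:**

The value $L_k$ is $\eta_k$ times the value of the forest relaxation, so we may take $\theta_k=2-2/t$ for all $k$. Since $\eta_2/\rho_2=1-1/\rho_2\ge1/2$, the first case of Corollary 2 applies. ♦

Next suppose that, for each $k$, the pairs with $r_{ij}\ge\rho_k$ form a connected graph on their endpoints. This holds when $r_{ij}$ is the smaller of two numbers attached to $i$ and $j$, as in Goemans and Bertsimas [1993]. Each stage relaxation is then a multiple of a Steiner tree cutset relaxation. They show that, in the shortest path metric, a minimum spanning tree on the stage's terminals costs at most $2-2/t$ times the value of that Steiner tree relaxation. They also show that a minimum matching on the odd-degree nodes of this tree costs at most that value. The *tree+matching* heuristic takes $\lceil\eta_k/2\rceil$ copies of the tree and $\lfloor\eta_k/2\rfloor$ copies of the matching as $H_k$.

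**Corollary 4:**

*For MNB problems with nonnegative costs and edge duplication, in which the pairs of each stage form a connected graph, the tree+matching heuristic costs at most*

$$\Big(1-\frac1t+\sum_{k=2}^K\frac{3\eta_k+\varepsilon_k}{2\rho_k}\Big)Z^{LP}_{DIV},$$

*where $\varepsilon_k$ is $1$ for odd $\eta_k$ and $0$ for even $\eta_k$.*

**Proof:**

Take $\theta_1=2-2/t$ and $\theta_k=(3\eta_k+\varepsilon_k)/(2\eta_k)$ for $k\ge2$. The term $\theta_2\eta_2/\rho_2$ equals $1$ if $\rho_2=2$, and is at least $\frac32\cdot\frac23=1$ if $\rho_2\ge3$. So the first case of Corollary 2 applies. ♦

Dropping the $1/t$ terms gives the bounds in BMM's Corollaries 12 and 13.

## 4. Conclusions

For MNB problems with nonnegative costs and edge duplication, the overlay bound follows from two facts about a feasible point of the connectivity-dividing relaxation. The cheaper of $u$ and $w$, suitably scaled, is feasible for every stage above the first, and $u-w/2$ is feasible for the first. Using the same number $m$ in both estimates turns their sum into a weighted average. This proves BMM's theorem for all dividing parameters at once and sharpens its second case. Edge duplication is needed to add the stage solutions, and we make no claim about the overlay heuristic when duplication is prohibited.

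## APPENDIX A

We give a short proof of BMM's Theorem 8, that their general connectivity-splitting formulation is valid. The construction of a feasible point is essentially theirs, phrased in terms of bridges. In the other direction, one inequality replaces their two cases.

Fix $\mu\in[0,1]$ and a fraction $\phi_q\in[0,\frac12]$ for each level $q\ge2$. Put

$$\phi=\min_q\phi_q,\qquad \alpha_1=\frac{1-2\mu\phi}{2(1-\phi)},\qquad \alpha_q=\frac{\phi_q-\phi}{1-\phi}\quad(q\ge2),$$

and assume that $q\alpha_q\le1$ for $q\ge2$. All of these coefficients lie in $[0,1]$.

**Problem [CCS]:**

Minimize $c(b+z)$ over binary $b$, integer $z$, and real $x,y\ge0$, subject to $z\ge x+y$ and

$$b(D)+\mu x(D)+\alpha_1y(D)\ge1\qquad\text{for all }D\in\sigma_1, \tag{A.1}$$

$$x(D)+\alpha_qy(D)\ge q\phi_q,\qquad y(D)\ge q(1-\phi_q)\qquad\text{for all }D\in\sigma_q,\ q\ge2. \tag{A.2}$$

When edge duplication is prohibited, add the constraints $b+z\le1$.

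**Theorem 5:**

*Under these assumptions on the parameters, with or without edge duplication, a vector $u$ is a feasible design if and only if $u=b+z$ for some feasible point of [CCS].*

**Proof:**

Given a feasible point, let $u=b+z$. For $D\in\sigma_1$, (A.1) gives $u(D)\ge1$. For $D\in\sigma_q$ with $q\ge2$, (A.2) gives

$$u(D)\ge\big[x(D)+\alpha_qy(D)\big]+(1-\alpha_q)\,y(D)\ge q-q\alpha_q(1-\phi_q)>q-1 .$$

The last inequality holds because $q\alpha_q\le1$, and $\alpha_q=0$ when $\phi_q=0$. Since $u(D)$ is an integer, $u(D)\ge q$.

Conversely, view a feasible design $u$ as a multigraph. Let $b$ mark its bridges, and set $z=u-b$, $x=\phi z$, and $y=(1-\phi)z$. Then $\mu x+\alpha_1y=z/2$, and $x+\alpha_qy=\phi_qz$ for $q\ge2$.

A cutset in $\sigma_1$ contains either a bridge or an edge of a cycle. In the latter case it contains two edges of that cycle. This gives (A.1).

A cutset $D\in\sigma_q$ with $q\ge2$ separates two nodes joined by $q$ edge-disjoint simple paths. None of these paths uses a bridge, since a bridge on one would lie on all of them. Thus $z(D)\ge q$, which gives (A.2) because $\phi\le\phi_q$. ♦

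When $\mu=1$ and all $\phi_q$ equal $\phi$, the pair $(x+b,y)$ just constructed is feasible for [DIV], satisfies the linking constraints, and costs $cu$. So $Z^{LP}_{DIV}$ is at most the cost of an optimal design, and the bounds of Section 3 also hold relative to the integer optimum.
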